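# MONOTONE OPTIMAL POLICIES FOR MARKOV CONTROL PROCESSES WITH NONCONVEX CONTROLS AND SUFFICIENTLY WIDE ADDITIVE NOISE

Claude

*Autonomous unpublished manuscript*

Flores-Hernández and Montes-de-Oca obtained monotone optimal policies for discounted Markov control processes on the real line with convex control sets and a jointly convex, superadditive cost. Here convexity is replaced by an exchange inequality that is required only at certain scales, provided that the additive noise is a mixture of uniform laws whose lengths are among those scales. Their theorems are the case in which every scale is available. For linear systems with separable costs, the condition on the noise is also necessary for the conclusion to hold throughout the class. In particular, consider $x_{t+1}=\gamma x_t+\delta a_t+\xi_t$ with $\gamma,\delta>0$, normal noise of variance $\sigma^2$, discount factor $\alpha<\min\{1,1/\gamma\}$, and costs $h(x)+g(\gamma x+\delta a)+k(a)$ with $h$ and $g$ convex. Under the usual existence assumptions, there is a decreasing optimal policy for all such costs and all control sets of diameter at most $D$ if and only if $\delta D\le\gamma\sigma\sqrt{8\ln 2}$.

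*Keywords:* Markov control process, monotone optimal policy, nonconvex control set, mixture of uniform laws, total discounted cost, average cost

*AMS Subject Classification:* 90C40, 93E20

## 1. INTRODUCTION

Two questions are studied, a static one and a dynamic one.

For the first, let $A\subset\mathbb R$ be compact, let $k:A\to\mathbb R$ be lower semicontinuous, let $g:\mathbb R\to\mathbb R$ be convex, and put

$$V(x)=\min_{a\in A}\,[k(a)+g(x+a)],\qquad x\in\mathbb R. \tag{1}$$

The greatest minimizer in (1) is decreasing in $x$, whatever $A$ and $k$ are. However, $V$ need not be convex when $A$ or $k$ is not, and then the argument cannot be iterated. In stochastic control, the function that enters the next minimization is the average $W(y)=\mathrm E\,V(y+\xi)$, where $\xi$ is the noise. The question is which laws of $\xi$ make $W$ convex. The answer is given in terms of mixtures of uniform laws.

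The second question concerns discounted Markov control processes (MCPs) on real intervals. The main results of Flores-Hernández and Montes-de-Oca ([4], Theorems 4.1 and 4.2) give monotone optimal policies when the set of admissible state-control pairs is convex and the cost is jointly convex on it. This excludes discrete controls, set-up costs and quantity discounts. Under the same continuity, inf-compactness and finiteness assumptions as in [4], the following is proved.

- **Theorem 4.1** keeps hypotheses of superadditivity type and replaces convexity by an exchange inequality at a set of scales. The additive noise must be a mixture of uniform laws with lengths in that set. The dynamics may be nonlinear, and the optimal value function need not be convex. Both theorems of [4] are special cases.
- **Theorem 4.2** shows that the condition on the noise cannot be weakened, for any closed set of positive scales. It is necessary for the class of linear systems with separable costs, when the noise has a density and a finite mean and $\alpha\gamma<1$.
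- **Theorem 4.3** determines, in the same setting, the exact range of controls up to which nothing about the shape of the control set or the control cost has to be assumed. This range is given by an explicit *width* of the noise. For normal noise the width is $\sigma\sqrt{8\ln2}\approx2.35\,\sigma$.

The necessity statements refer to classes of models. An individual model may have a monotone optimal policy for other reasons.

Previous work on monotone policies mostly rests on the lattice methods of Topkis [19]; see Serfozo [17], Hinderer and Stieglitz [7], Light [9], and, for a weakening by interval dominance, Krishnamurthy [8]. The classical way to avoid convexity is to require that the tail probabilities of the next state be superadditive or subadditive in the state and the control. For a linear system on $\mathbb R$ this never holds, because the difference between the tail probabilities under two controls is nonzero somewhere and vanishes as $x\to\pm\infty$. Flores-Hernández [3] removes convexity when the transition law does not depend on the state.

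Particular nonconvex ordering costs are treated in inventory theory by Scarf [14], Porteus [12, 13], Veinott [20], and Gallego and Toktay [5]. Threshold policies for two controls are studied by Niño-Mora [10] and by Dance and Silander [2]. Those results use the special form of the control problem and cover situations that are not covered here. For Brownian drift control in continuous time, general control costs are allowed by Ata, Harrison and Shepp [1].

Three ingredients used below are known. Convexity at a single scale is the rough convexity of Phu [11]. It also underlies the batch ordering literature [5, 20], where averaging over one batch is a standard device. The smoothing of a quantizer by uniform noise is the idea of dither (Schuchman [16]). The decomposition of a unimodal density into wide rectangles, with the constant $2.35\,\sigma$ in the normal case, was used by Wilson [21] for perfect sampling. The contributions of this article are the use of such decompositions to restore convexity in dynamic programming, and the proof that their existence is the exact condition for monotone optimal policies in the classes described.

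Section 2 fixes the terminology and Section 3 answers the static question. The theorems on MCPs are stated in Section 4, illustrated in Section 5, and proved in Section 6. Section 7 treats the average cost, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1. Convexity at a scale and comparison of pairs

The words *increasing* and *decreasing* are used in the weak sense, and $z^+=\max\{z,0\}$.

Let $B\subset\mathbb R$ and $\lambda>0$. A function $V:B\to\mathbb R$ is *$\lambda$-convex* if, for all $x,y\in B$ with $y-x>\lambda$, the points $x+\lambda$ and $y-\lambda$ belong to $B$ and

$$V(x+\lambda)+V(y-\lambda)\le V(x)+V(y). \tag{2}$$

It is *$0$-convex* if it is $\lambda$-convex for every $\lambda>0$. When $B$ is an interval, (2) says that $s\mapsto V(s+\lambda)-V(s)$ is increasing.

**Remark 2.1.** For $\lambda>0$, each of the following is $\lambda$-convex:

a) a convex function on an interval;

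b) the restriction of a convex function to a set of consecutive multiples of $\lambda$;

c) an arbitrary function on a set of diameter at most $\lambda$.

For pairs of real numbers, write $(p',q')\prec_2(p,q)$ if

$$\max\{p',q'\}\le\max\{p,q\}\quad\text{and}\quad p'+q'\le p+q.$$

Write $(p',q')\prec_1(p,q)$ if, in addition, the two sums are equal. These are weak majorization and majorization, respectively.

**Lemma 2.1.** Let $Y$ be an interval, let $W:Y\to[0,\infty]$ be convex, and let $i\in\{1,2\}$. If $i=2$, suppose also that $W$ is increasing. If $p,q,p',q'\in Y$ and $(p',q')\prec_i(p,q)$, then $W(p')+W(q')\le W(p)+W(q)$.

Proof. Assume $p\le q$ and $p'\le q'$. If $i=1$, then $p'=(1-\theta)p+\theta q$ and $q'=\theta p+(1-\theta)q$ for some $\theta\in[0,1]$, and convexity gives the claim. Let $i=2$. If $p'\le p$, monotonicity suffices. Otherwise $q'\le p+q-p'$ and $(p',p+q-p')\prec_1(p,q)$, so monotonicity and the first case apply. □

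### 2.2. Markov control processes

Let $\{X,A,\{A(x):x\in X\},Q,c\}$ be a Markov control model in the sense of [6]. The state space $X$ is an interval of $\mathbb R$, the control set $A$ is a Borel subset of $\mathbb R$, and $\mathbb K=\{(x,a):x\in X,\ a\in A(x)\}$ is Borel. The transition law $Q$ is induced by

$$x_{t+1}=F(x_t,a_t,\eta_t)+\xi_t,\qquad t=0,1,\dots \tag{3}$$

Here $\{\eta_t\}$ and $\{\xi_t\}$ are mutually independent i.i.d. sequences with generic elements $\eta$ and $\xi$, taking values in a Borel space $S$ and in $\mathbb R$, respectively. The function $F:\mathbb K\times S\to Y$ is measurable, where $Y$ is an interval such that $y+\xi\in X$ almost surely for each $y\in Y$. The choice $\xi=0$, $Y=X$ is allowed, so (3) includes the systems of [4].

For a policy $\pi$, an initial state $x$ and $\alpha\in(0,1)$, the discounted and average costs are

$$V_\alpha(\pi,x)=\mathrm E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad J(\pi,x)=\limsup_{n\to\infty}\frac1n\,\mathrm E_x^\pi\sum_{t=0}^{n-1}c(x_t,a_t).$$

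Their infima over all policies are $V_\alpha^*(x)$ and $J^*(x)$. A policy is *optimal* if it attains the infimum for every $x$. A *stationary policy* is a measurable function $f$ with $f(x)\in A(x)$ for all $x$. Until Section 7 the criterion is the discounted cost.

**Assumption 2.1.** (Assumption 4.1 in [4])

a) The cost $c$ is nonnegative and lower semicontinuous (l.s.c.), and $\{a\in A(x):c(x,a)\le r\}$ is compact for all $x\in X$ and $r\in\mathbb R$.

b) The map $(x,a)\mapsto\int u(z)Q(\mathrm dz|x,a)$ is continuous for every bounded measurable $u$.

c) Some policy $\pi$ satisfies $V_\alpha(\pi,x)<\infty$ for all $x$.

For measurable $V:X\to[0,\infty)$, put

$$G_V(x,a)=c(x,a)+\alpha\int V(z)\,Q(\mathrm dz|x,a),\qquad(x,a)\in\mathbb K.$$

**Lemma 2.2.** ([6], Theorem 4.2.3 and Lemma 4.2.8; [4], Lemma 6.1) Under Assumption 2.1:

a) The functions $V_0=0$ and $V_{n+1}(x)=\min_{a\in A(x)}G_{V_n}(x,a)$ are measurable and increase to the finite function $V_\alpha^*$.

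b) $V_\alpha^*(x)=\min_{a\in A(x)}G_{V_\alpha^*}(x,a)$, and the set $A^*(x)$ of minimizers is nonempty and compact.

c) A stationary policy $f$ is optimal if and only if $f(x)\in A^*(x)$ for all $x$.

## 3. CONVEXITY AFTER AVERAGING

### 3.1. Mixtures of uniform laws

For a nonempty Borel set $\Sigma\subset[0,\infty)$, let $\mathcal U(\Sigma)$ be the set of laws of the random variables

$$\zeta+\Lambda\Theta, \tag{4}$$

where $(\zeta,\Lambda)$ takes values in $\mathbb R\times\Sigma$, and $\Theta$ is uniform on $(0,1)$ and independent of $(\zeta,\Lambda)$. These are the mixtures of uniform laws on intervals with lengths in $\Sigma$. The notation $\xi\in\mathcal U(\Sigma)$ refers to the law of $\xi$. If $0\in\Sigma$, then every law belongs to $\mathcal U(\Sigma)$.

**Theorem 3.1.** Let $X$, $Y$ and $\xi$ be as in Section 2.2, with $\xi\in\mathcal U(\Sigma)$. Let $V:X\to[0,\infty)$ be measurable and $\lambda$-convex for each $\lambda\in\Sigma$. Then $W(y)=\mathrm E\,V(y+\xi)$ is a convex function from $Y$ to $[0,\infty]$.

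Proof. Fix $y_1<y_2$ in $Y$. By conditioning in (4), it suffices to prove the convexity inequality with endpoints $y_1,y_2$ for almost every value $(\zeta,\lambda)$ of $(\zeta,\Lambda)$. Put $z_j=y_j+\zeta$.

Suppose that $\lambda=0$. Then $z_1,z_2\in X$, outside a null set, and $V$ is $0$-convex. Hence $V$ is midpoint convex, and it satisfies the convexity inequality for dyadic weights. A measurable midpoint convex function on an interval is continuous in its interior [18], so the inequality holds for all weights.

Suppose that $\lambda>0$. Since $X$ is an interval, outside a null set it contains $(z_j,z_j+\lambda)$ for $j=1,2$, and therefore $(z_1,z_2+\lambda)$. The function to be considered is

$$w(z)=\frac1\lambda\int_z^{z+\lambda}V(s)\,\mathrm ds,\qquad z_1\le z\le z_2.$$

There is nothing to prove unless $w(z_1)$ and $w(z_2)$ are finite. The function $d(s)=V(s+\lambda)-V(s)$ is increasing on $(z_1,z_2)$. Choose $\bar z\in(z_1,z_2)$ with $\bar z+\lambda>z_2$. The bound $V(s+\lambda)\le V(s)+d(\bar z)$, valid for $z_1<s\le\bar z$, carries the integrability of $V$ from $(z_1,z_1+\lambda)$ to $(z_1,\bar z+\lambda)$ in finitely many steps. As $w(z_2)<\infty$, $V$ is integrable on $(z_1,z_2+\lambda)$. Consequently

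$$w(z)=w(z_1)+\frac1\lambda\int_{z_1}^zd(s)\,\mathrm ds,$$

which is convex. □

The next result is the converse, stated for the derivative of $V$.

**Theorem 3.2.** Let $\Sigma\subset(0,\infty)$ be nonempty and closed in $\mathbb R$, and suppose that $\xi\notin\mathcal U(\Sigma)$. Then there are a Borel function $v:\mathbb R\to[0,1]$ and numbers $b_0<b_1$ such that:

a) $v=0$ on $(-\infty,b_0)$ and $v=1$ on $(b_1,\infty)$;

b) $y\mapsto\mathrm E\,v(y+\xi)$ is not increasing;

c) $v(s+\lambda)\ge v(s)$ for all $s\in\mathbb R$ and $\lambda\in\Sigma$.

If $\Sigma=[\ell,\infty)$, it is possible to take $b_1=b_0+\ell$.

Proof. The set $\mathcal U(\Sigma)$ is convex. To see that it is weakly closed, let $\xi_n=\zeta_n+\Lambda_n\Theta$ converge in law. A uniform law with an endpoint outside $[-3R,3R]$ gives mass at least $1/2$ to the complement of $[-R,R]$. Hence

$$\mathrm P\big(\max\{|\zeta_n|,|\zeta_n+\Lambda_n|\}>3R\big)\le2\,\mathrm P(|\xi_n|>R),$$

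and $\{(\zeta_n,\Lambda_n)\}$ is tight. Any subsequential limit takes values in the closed set $\mathbb R\times\Sigma$ and represents the limit law in the form (4).

The Hahn–Banach theorem, applied to the finite signed measures paired with the bounded continuous functions, now separates the law of $\xi$ strictly from $\mathcal U(\Sigma)$. After subtracting a constant, it gives a bounded continuous $\psi$ such that

$$\mathrm E\,\psi(\xi)<0,\qquad\int_s^{s+\lambda}\psi(z)\,\mathrm dz\ge0\quad(s\in\mathbb R,\ \lambda\in\Sigma).$$

The Lipschitz function $v(s)=\int_0^s\psi(z)\,\mathrm dz$ satisfies c), and for some small $t>0$,

$$\mathrm E\,[v(\xi+t)-v(\xi)]<0. \tag{5}$$

Truncate $v$ at the levels $\pm n$ and map $[-n,n]$ onto $[0,1]$ by an increasing affine function. Then redefine the result as $0$ on $(-\infty,-R)$ and as $1$ on $(R,\infty)$. These operations preserve c). By bounded convergence they preserve (5) if first $n$ and then $R$ are chosen large. This proves a)–c).

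Finally, let $\Sigma=[\ell,\infty)$. Since $v=\int_0^1\mathbf 1_{\{v>u\}}\,\mathrm du$, the indicator of some set $E=\{v>u\}$, with $0<u<1$, satisfies (5). It also satisfies c). The number $b_0=\inf E$ is finite, and c) gives $E\supset(b_0+\ell,\infty)$. □

### 3.2. The width of a law

The *width* of $\xi$ is

$$\omega(\xi)=\sup\{\ell\ge0:\ \xi\in\mathcal U([\ell,\infty))\}.$$

It follows from (4) that $\omega(r\xi+m)=|r|\,\omega(\xi)$ for constants $r\ne0$ and $m$, and that adding an independent random variable cannot reduce the width.

For a right-continuous density $\phi$ of bounded variation, let $P(s)$ and $N(s)$ be its positive and negative variations on $(-\infty,s]$. Then $\phi=P-N$ and $P(\infty)=N(\infty)$.

**Theorem 3.3.** Let $\ell>0$. Then $\xi\in\mathcal U([\ell,\infty))$ if and only if $\xi$ has a right-continuous density $\phi$ of bounded variation such that

$$N(s+\ell)\le P(s),\qquad s\in\mathbb R. \tag{6}$$

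The supremum defining $\omega(\xi)$ is finite and attained. If $\phi$ is continuous and unimodal with mode $\tau$, then (6) is equivalent to

$$\phi(s)+\phi(s+\ell)\ge\phi(\tau),\qquad\tau-\ell\le s\le\tau. \tag{7}$$

Proof. Suppose that $\xi$ has the form (4) with $\Lambda\ge\ell$. Then it has the density $\phi=\tilde P-\tilde N$, where

$$\tilde P(s)=\mathrm E\,[\Lambda^{-1}\mathbf 1_{\{\zeta\le s\}}],\qquad\tilde N(s)=\mathrm E\,[\Lambda^{-1}\mathbf 1_{\{\zeta+\Lambda\le s\}}].$$

These functions are bounded, increasing and right-continuous, and $\tilde N(s+\ell)\le\tilde P(s)$. By the minimality of the Jordan decomposition, $R=\tilde P-P=\tilde N-N$ is increasing. Thus $N(s+\ell)\le P(s)+R(s)-R(s+\ell)\le P(s)$.

Conversely, assume (6). For $0<u<P(\infty)$ put

$$p(u)=\min\{s:P(s)\ge u\},\qquad q(u)=\min\{s:N(s)\ge u\}.$$

By (6), $q(u)-p(u)\ge\ell$. Moreover, $p(u)\le s<q(u)$ exactly when $N(s)<u\le P(s)$. Hence

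$$\phi(s)=\int_0^{P(\infty)}\mathbf 1_{[p(u),q(u))}(s)\,\mathrm du.$$

This is a mixture of the required kind, with mixing probability $(q(u)-p(u))\,\mathrm du$. (For unimodal densities it is the construction in [21].) The finite functions $p$ and $q$ do not depend on $\ell$, so a positive width is finite and attained. A zero width is trivially attained.

In the unimodal case, $P(s)=\phi(\min\{s,\tau\})$ and $N(s)=\phi(\tau)-\phi(\max\{s,\tau\})$. Then (6) is automatic unless $\tau-\ell\le s\le\tau$, where it becomes (7). □

**Lemma 3.1.**

a) A uniform law on an interval of length $b$ has width $b$.

b) The Laplace density $\mathrm e^{-|s|/b}/(2b)$ has width $2b\ln2$.

c) A normal law with variance $\sigma^2$ has width $\sigma\sqrt{8\ln2}$.

Proof. Part a) is immediate from (6). In b), the left side of (7) is smallest at $s=-\ell/2$, so (7) reads $2\mathrm e^{-\ell/(2b)}\ge1$.

For c), rescale so that the density is proportional to $2^{-s^2}$. The claim is then that the width is $2$. For $\ell>2$, (7) fails at $s=-\ell/2$. For $\ell=2$ and $s=t-1$, it becomes

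$$\ln\cosh(2t\ln2)\ge t^2\ln2,\qquad|t|\le1.$$

The left side is a concave function of $t^2$, because $z^{-1}\tanh z$ is decreasing for $z>0$. The inequality holds at $t^2=0$, and at $t^2=1$ since $\cosh(2\ln2)=17/8$. Therefore it holds in between. □

## 4. MONOTONE OPTIMAL POLICIES OF DISCOUNTED MCPs

### 4.1. Conditions on the control model

Let $i\in\{1,2\}$. For $e_1,e_2,e_1',e_2'\in\mathbb K$, write $(e_1',e_2')\trianglelefteq_i(e_1,e_2)$ if

$$c(e_1')+c(e_2')\le c(e_1)+c(e_2)$$

and

$$\big(F(e_1',s),F(e_2',s)\big)\prec_i\big(F(e_1,s),F(e_2,s)\big)\quad\text{for all }s\in S.$$

**Condition 1. (D1)** If $(x,a),(y,b)\in\mathbb K$, $x<y$ and $a<b$, then $(x,b),(y,a)\in\mathbb K$ and

$$\big((x,b),(y,a)\big)\trianglelefteq_1\big((x,a),(y,b)\big).$$

**Condition 2. (D2)**

a) D1 holds with $\trianglelefteq_2$ in place of $\trianglelefteq_1$.

b) If $x\le y$, then $A(y)\subset A(x)$, and $c(x,a)\le c(y,a)$ and $F(x,a,s)\le F(y,a,s)$ for all $a\in A(y)$ and $s\in S$.

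These conditions express superadditivity and monotonicity only. The following notion takes the place of convexity.

**Definition 4.1.** A number $\lambda>0$ is an *$i$-scale* of the model if, for all $(x,a),(y,b)\in\mathbb K$ with $y-x>\lambda$, there are $a'\in A(x+\lambda)$ and $b'\in A(y-\lambda)$ such that

$$\big((x+\lambda,a'),(y-\lambda,b')\big)\trianglelefteq_i\big((x,a),(y,b)\big). \tag{8}$$

The number $0$ is an $i$-scale if every positive number is one.

Given $\gamma,\delta>0$, a *separable model* is a model satisfying Assumption 2.1 in which $X=\mathbb R$, $A(x)=A$ for all $x$, and

$$x_{t+1}=\gamma x_t+\delta a_t+\xi_t,\qquad c(x,a)=h(x)+g(\gamma x+\delta a)+k(a). \tag{9}$$

Here $h,g:\mathbb R\to[0,\infty)$ are convex and $k:A\to[0,\infty)$. Neither $A$ nor $k$ is assumed to be convex.

**Lemma 4.1.** A separable model satisfies D1. If $\lambda>0$ and $k$ is $(\gamma\lambda/\delta)$-convex, then $\lambda$ is a $1$-scale.

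### 4.2. Main results

Lemma 4.1 and the results of this subsection are proved in Section 6.

**Theorem 4.1.** Let $i\in\{1,2\}$. Suppose that Assumption 2.1 and D$i$ hold, and that $\xi\in\mathcal U(\Sigma)$ for some Borel set $\Sigma$ of $i$-scales. Then $y\mapsto\mathrm E\,V_\alpha^*(y+\xi)$ is convex on $Y$, and

$$f(x)=\max A^*(x),\qquad f'(x)=\min A^*(x)$$

are decreasing stationary optimal policies.

If the hypotheses hold after the change of control $a\to-a$, then $f$ and $f'$ are increasing.

**Corollary 4.1.** Theorem 4.1 implies Theorems 4.1 and 4.2 of [4].

In the next two theorems the data in the following assumption are fixed, while $A$, $h$, $g$ and $k$ vary.

**Assumption 4.1.** $\gamma,\delta>0$, $\alpha\in(0,1)$, $\alpha\gamma<1$, and $\xi$ has a density and a finite mean.

**Theorem 4.2.** Suppose that Assumption 4.1 holds, and let $\Sigma\subset(0,\infty)$ be nonempty and closed in $\mathbb R$. The following are equivalent:

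a) $\xi\in\mathcal U(\Sigma)$.

b) Every separable model in which $k$ is $(\gamma\lambda/\delta)$-convex for all $\lambda\in\Sigma$ has a decreasing stationary optimal policy.

**Theorem 4.3.** Suppose that Assumption 4.1 holds, and let $D>0$. The following are equivalent:

a) $\delta D\le\gamma\,\omega(\xi)$.

b) Every separable model with $\operatorname{diam}A\le D$ has a decreasing stationary optimal policy.

If the density of $\xi$ is continuous and unimodal, they are also equivalent to:

c) Every separable model with $\operatorname{diam}A\le D$, in which $A$ has three points and $k$ is the restriction of a convex function, has a decreasing stationary optimal policy.

**Remark 4.1.** In both theorems, a) implies b) without the requirements $\alpha\gamma<1$ and $\mathrm E|\xi|<\infty$. In Theorem 4.3 c) the cost is the restriction of a jointly convex, superadditive function. Thus, for continuous unimodal densities, the bound is already sharp when the convexity of the control set is the only hypothesis of [4] that is dropped.

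## 5. EXAMPLES

### 5.1. Examples for D1

**Example 5.1.** An inventory/production system with an arbitrary ordering cost.

Let $x_{t+1}=x_t+a_t-d_t$, where the demands $d_t$ are i.i.d. copies of a variable $d$ with a density and a finite mean. Let $A$ be compact, and let

$$c(x,a)=k(a)+\hat h\,\mathrm E(x+a-d)^++\hat p\,\mathrm E(d-x-a)^+,$$

with $\hat h,\hat p\ge0$ and $k\ge0$ l.s.c. Example 5.1 of [4] has this form with $A=[0,\infty)$ and $k$ linear. Here set-up costs, minimum order sizes, truckload charges and quantity discounts may be combined freely.

Assumption 2.1 holds, since $d$ has a density and the cost grows at most linearly. By Theorem 4.3, there is a decreasing optimal policy whenever $\operatorname{diam}A\le\omega(d)$. For demand uniform on $[0,b]$, this covers every compact $A\subset[0,b]$.

**Example 5.2.** Sampled control of a Brownian drift.

Suppose that a drift is chosen from a compact set $A$ of diameter $D>0$ and held for a period of length $T$. Then $x_{t+1}=x_t+Ta_t+\xi_t$, where $\xi_t$ is normal with mean $0$ and variance $\sigma^2T$. Take a cost as in (9), with $k$ l.s.c. and with $h$ and $g$ of polynomial growth, so that Assumption 2.1 holds. By Lemma 3.1 and Theorem 4.3, there is a decreasing optimal policy whenever

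$$T\le8\ln2\;\sigma^2/D^2.$$

The value function need not be convex. Take $T=\sigma=1$, $A=\{-1,0,1\}$ and $c(x,a)=(x+a)^2$. The function $H(y)=y^2+\alpha\,\mathrm E\,V_\alpha^*(y+\xi)$ is finite and even, and it is strictly convex by Theorem 4.1. Since $V_\alpha^*(x)=\min_{a\in A}H(x+a)$,

$$V_\alpha^*(0)=V_\alpha^*(1)=H(0)<H(1/2)=V_\alpha^*(1/2).$$

**Example 5.3.** The linear regulator with a quantized control.

In (9), take $A=q\mathbb Z$ with $q>0$, and $c(x,a)=x^2+ra^2$ with $r>0$. Suppose that $\xi$ is the sum of a square integrable variable and an independent uniform variable on an interval of length $\lambda=\delta q/\gamma$. The policy that rounds $-\gamma x/\delta$ to $A$ has finite cost, and Assumption 2.1 holds. By Remark 2.1 b) and Lemma 4.1, $\lambda$ is a $1$-scale. Theorem 4.1 with $\Sigma=\{\lambda\}$ gives a decreasing optimal policy. Here the control set is discrete and unbounded, and $\gamma>0$ is arbitrary.

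### 5.2. An example for D2

**Example 5.4.** A storage system reflected at zero.

Let $X=\mathbb R$, let $A(x)=A$ be compact, and let

$$x_{t+1}=x_t^++a_t+\xi_t,\qquad c(x,a)=h(x^+)+k(a).$$

The content of the system is $x_t^+$. The function $h\ge0$ is increasing and convex, and $k\ge0$ is l.s.c.

**Lemma 5.1.** If Assumption 2.1 c) holds and $0<\operatorname{diam}A\le\omega(\xi)$, then Example 5.4 has a decreasing stationary optimal policy.

Proof. By Theorem 3.3, $\xi$ has a density, so Assumption 2.1 holds. D2 is immediate for $F(x,a)=x^++a$.

Let $\lambda\ge\omega(\xi)$ and $y-x>\lambda$. In (8) take $a'=b$ and $b'=a$. The inequalities for the sums of $c$ and of $F$ follow from the convexity of $h(x^+)$ and of $x^+$. For the maxima, first note that $F(x+\lambda,b)\le F(y,b)$. If $y\le\lambda$, then $F(y-\lambda,a)=a\le F(x,a)$. If $y>\lambda$, then $F(y-\lambda,a)=y-\lambda+a\le F(y,b)$. Thus $\lambda$ is a $2$-scale, and Theorem 4.1 applies with $\Sigma=[\omega(\xi),\infty)$. □

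## 6. PROOFS OF THE RESULTS OF SECTION 4

### 6.1. Sufficiency

Proof of Theorem 4.1. Let $\mathcal V$ be the set of measurable functions $V:X\to[0,\infty)$ that are $\lambda$-convex for every $i$-scale $\lambda$ and, if $i=2$, increasing. It contains $0$ and is closed under finite pointwise limits.

Let $V\in\mathcal V$. By Theorem 3.1, $W(y)=\mathrm E\,V(y+\xi)$ is convex, and it is increasing if $i=2$. By independence, $G_V(e)=c(e)+\alpha\,\mathrm E\,W(F(e,\eta))$. Lemma 2.1 therefore gives

$$(e_1',e_2')\trianglelefteq_i(e_1,e_2)\ \Longrightarrow\ G_V(e_1')+G_V(e_2')\le G_V(e_1)+G_V(e_2). \tag{10}$$

Suppose that the function $V_n$ of Lemma 2.2 belongs to $\mathcal V$. Let $\lambda>0$ be an $i$-scale, let $y-x>\lambda$, and let $a$ and $b$ minimize $G_{V_n}(x,\cdot)$ and $G_{V_n}(y,\cdot)$. With $a'$ and $b'$ as in (8), it follows from (10) that

$$\begin{aligned}V_{n+1}(x+\lambda)+V_{n+1}(y-\lambda)&\le G_{V_n}(x+\lambda,a')+G_{V_n}(y-\lambda,b')\\&\le V_{n+1}(x)+V_{n+1}(y).\end{aligned}$$

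If $0$ is an $i$-scale, this holds for every $\lambda>0$, so $V_{n+1}$ is $0$-convex. If $i=2$, then D2 b) and the monotonicity of $W$ show that $V_{n+1}$ is increasing. By induction $V_n\in\mathcal V$ for all $n$, and hence $V_\alpha^*\in\mathcal V$. This proves the convexity assertion, and (10) holds for $G=G_{V_\alpha^*}$.

The remaining step is the interchange argument of [19]. Let $x<y$, $a\in A^*(x)$, $b\in A^*(y)$ and $a<b$. By D$i$ and (10),

$$G(x,b)+G(y,a)\le V_\alpha^*(x)+V_\alpha^*(y)<\infty.$$

Hence $b\in A^*(x)$ and $a\in A^*(y)$. The first inclusion rules out $f(x)<f(y)$, and the second rules out $f'(x)<f'(y)$. Thus $f$ and $f'$ are decreasing, and in particular Borel measurable. They are optimal by Lemma 2.2 c). □

Proof of Corollary 4.1. The hypotheses of Theorem 4.1 in [4] include Assumption 2.1, the convexity of $\mathbb K$, and the convexity and superadditivity of $c$. They also require descending control sets, which gives the inclusions in D1. The dynamics are $x_{t+1}=F(x_t,a_t,\eta_t)$, and one of two conditions holds:

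- C1: $F(x,a,s)=\gamma x+\delta a+s$ with $\gamma,\delta>0$.
- C3: D2 b) holds, and $F(\cdot,\cdot,s)$ is increasing in $a$, convex and superadditive.

Thus C1 implies D1, and C3 implies D2. Put $i=1$ and $i=2$, respectively.

Given $(x,a),(y,b)\in\mathbb K$ and $0<\lambda<y-x$, set

$$\theta=\frac{\lambda}{y-x},\qquad a'=(1-\theta)a+\theta b,\qquad b'=\theta a+(1-\theta)b.$$

Then $(x+\lambda,a')$ and $(y-\lambda,b')$ are convex combinations of $(x,a)$ and $(y,b)$ with complementary weights. Since $c$ is convex and $F$ is affine under C1 and convex under C3, (8) holds. So $0$ is an $i$-scale, and Theorem 4.1 applies with $\xi=0$ and $\Sigma=\{0\}$.

The change $a\to-a$ turns the conditions C2 and C4 of Theorem 4.2 in [4] into C1 and C3, which gives that theorem too. □

Proof of Lemma 4.1. Here $F(x,a)=\gamma x+\delta a$. If $x<y$ and $a<b$, then $(F(x,b),F(y,a))\prec_1(F(x,a),F(y,b))$. Lemma 2.1 applied to $g$ gives D1.

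Now put $r=\gamma\lambda/\delta$, and take $y-x>\lambda$ and $a,b\in A$. By convexity, $h(x+\lambda)+h(y-\lambda)\le h(x)+h(y)$. There are two cases.

If $a-b>r$, take $a'=a-r$ and $b'=b+r$. Since $k$ is $r$-convex, these controls belong to $A$ and $k(a')+k(b')\le k(a)+k(b)$. The two values of $F$ are unchanged, so (8) holds.

If $a-b\le r$, take $a'=b$ and $b'=a$. The sum of the values of $k$ and the sum of the values of $F$ are unchanged. Moreover,

$$F(x,a)\le F(x+\lambda,b)\le F(y,b).$$

Hence $(F(x+\lambda,b),F(y-\lambda,a))\prec_1(F(x,a),F(y,b))$. Lemma 2.1 applied to $g$ gives (8). □

### 6.2. Necessity

Throughout this subsection Assumption 4.1 holds. Let $v:\mathbb R\to[0,1]$ be a Borel function with properties a) and b) of Theorem 3.2. Put

$$U(x)=\int_{-\infty}^xv(s)\,\mathrm ds,\qquad W(y)=\mathrm E\,U(y+\xi).$$

The function $W$ is finite and increasing. Its derivative $W'(y)=\mathrm E\,v(y+\xi)$ is continuous, because $\xi$ has a density. By property b), there are $y_1<y_2$ and $\mu>0$ with $W'(y_1)>\mu>W'(y_2)$. Fix any $\varepsilon>0$ so small that

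$$W'>\mu\ \text{ on }[y_1-\gamma\varepsilon,y_1],\qquad W'<\mu\ \text{ on }[y_2-\gamma\varepsilon,y_2]. \tag{11}$$

Put $b_2=b_1+\varepsilon$ and

$$\kappa(b)=U(b)+\alpha\gamma\mu\,(b-b_1)^+.$$

Since $U$ is increasing and $1$-Lipschitz, $(x-b)^++\kappa(b)\ge U(x)$ for all $x$ and $b$. Let $B$ be a compact set such that $\{b_0,b_1,b_2\}\subset B\subset[b_0,b_2]$ and

$$\min_{b\in B}\,[(x-b)^++\kappa(b)]=U(x),\qquad x\in\mathbb R. \tag{12}$$

The set $B=[b_0,b_2]$ always qualifies: equality is attained at the point of $[b_0,b_1]$ nearest to $x$.

For $m\ge0$, consider the model with controls $b\in B$ in which

$$\text{the next state is }\ \gamma(x-b)-m+\xi,\qquad\text{and the cost is }\ (x-b)^++\kappa(b). \tag{13}$$

The substitution $a=-(\gamma b+m)/\delta$ puts it in the form (9), with

$$h=0,\qquad g(y)=(y+m)^+/\gamma,\qquad k(a)=\kappa(b),\qquad\operatorname{diam}A=\gamma(b_2-b_0)/\delta.$$

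**Lemma 6.1.** For every $m\ge0$ this is a separable model. For large $m$ it has no stationary optimal policy for which $a$ is a decreasing function of $x$.

Proof. Parts a) and b) of Assumption 2.1 hold because the cost is continuous, $B$ is compact, and $\xi$ has a density. Denote the optimal value function by $V^{(m)}$. By (12), $V^{(m)}\ge U$.

For an upper bound, use a minimizer of (12) at time $0$ and the control $b_0$ afterwards. Define $z_0=x$ and $z_{t+1}=\gamma(z_t-b_0)+\xi_t$. By induction, $x_t\le z_t-m$ for $t\ge1$. As $\kappa(b_0)=0$, the cost of this policy is at most $U(x)+r_m(x)$, where

$$r_m(x)=\sum_{t\ge1}\alpha^t\,\mathrm E\,(z_t-b_0-m)^+.$$

Since $\alpha<1$, $\alpha\gamma<1$ and $\mathrm E|\xi|<\infty$, there is a constant $C$ with $r_m(x)\le r_0(x)\le C(1+|x|)$. In particular, Assumption 2.1 c) holds. The function $r_m$ is increasing in $x$ and decreases to $0$ as $m\to\infty$. By dominated convergence,

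$$W^{(m)}(y):=\mathrm E\,V^{(m)}(y+\xi)\longrightarrow W(y)\quad\text{uniformly on bounded sets.} \tag{14}$$

Consider the two states $\bar x_j=b_1+(y_j+m)/\gamma$, $j=1,2$. For large $m$, $b_2<\bar x_1<\bar x_2$. Then $(\bar x_j-b)^+=\bar x_j-b$ on $B$, so the optimal controls at $\bar x_j$ are the minimizers over $B$ of

$$H_j^{(m)}(b)=\kappa(b)-b+\alpha W^{(m)}\big(y_j-\gamma(b-b_1)\big).$$

By (14), $H_j^{(m)}$ converges uniformly on $[b_0,b_2]$ to the function $H_j$ obtained by replacing $W^{(m)}$ with $W$.

On $[b_0,b_1]$, both $H_1$ and $H_2$ are decreasing, because $v\le1$ and $W$ is increasing. On $(b_1,b_2)$,

$$H_j'(b)=\alpha\gamma\big[\mu-W'\big(y_j-\gamma(b-b_1)\big)\big].$$

By (11) this is negative for $j=1$ and positive for $j=2$. With $\bar b=b_1+\varepsilon/2$, it follows that

$$H_1(b_2)<\min_{[b_0,\bar b]}H_1,\qquad H_2(b_1)<\min_{[\bar b,b_2]}H_2.$$

These strict inequalities persist for $H_j^{(m)}$ when $m$ is large. Every optimal $b$ is then greater than $\bar b$ at $\bar x_1$ and smaller than $\bar b$ at $\bar x_2$. Equivalently, every optimal $a$ at $\bar x_1$ is strictly smaller than every optimal $a$ at $\bar x_2$. Lemma 2.2 c) completes the proof. □

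Proof of Theorem 4.2. Lemma 4.1 and Theorem 4.1 show that a) implies b).

If a) fails, take $v$ from Theorem 3.2 and $B=[b_0,b_2]$. For $\lambda\in\Sigma$, the function $U(s+\lambda)-U(s)$ has derivative $v(s+\lambda)-v(s)\ge0$ almost everywhere. Hence $\kappa$ is $\lambda$-convex on $B$, and so $k$ is $(\gamma\lambda/\delta)$-convex on $A$. By Lemma 6.1, b) fails. □

Proof of Theorem 4.3. Assume a), and put $\Sigma=[\omega(\xi),\infty)$. By Theorem 3.3, $\xi\in\mathcal U(\Sigma)$. For $\lambda\in\Sigma$, $\operatorname{diam}A\le\gamma\lambda/\delta$, so $k$ is $(\gamma\lambda/\delta)$-convex by Remark 2.1 c). Lemma 4.1 and Theorem 4.1 give b). Clearly b) implies c).

Suppose that a) fails, and choose $\ell$ with $\omega(\xi)<\ell<\delta D/\gamma$. Theorem 3.2 with $\Sigma=[\ell,\infty)$ provides a function $v$ with $b_1=b_0+\ell$. Take $B=[b_0,b_2]$, with $\varepsilon$ so small that also $\ell+\varepsilon\le\delta D/\gamma$. Then $\operatorname{diam}A\le D$, and b) fails by Lemma 6.1.

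Finally, suppose in addition that the density $\phi$ is continuous and unimodal with mode $\tau$. Since (7) fails for this $\ell$, there are $b_0<\tau<b_1=b_0+\ell$ with $\phi(b_0)+\phi(b_1)<\phi(\tau)$. Let $v$ be the indicator of $[b_0,\tau]\cup[b_1,\infty)$. The derivative of $\mathrm E\,v(y+\xi)$ at $y=0$ is

$$\phi(b_0)-\phi(\tau)+\phi(b_1)<0,$$

so $v$ has properties a) and b) of Theorem 3.2. Now

$$U(x)=\min\{(x-b_0)^+,\ \tau-b_0+(x-b_1)^+\},$$

and therefore (12) holds for $B=\{b_0,b_1,b_2\}$. The slopes of $\kappa$ between consecutive points of $B$ are $(\tau-b_0)/\ell<1$ and $1+\alpha\gamma\mu$. Thus $k$ is the restriction of a convex function. With $\varepsilon$ small as before, Lemma 6.1 shows that c) fails. □

## 7. REMARKS ON MONOTONE OPTIMAL POLICIES OF AVERAGE MCPs

Conditions D1 and D2, the scales, and the condition on the noise do not involve $\alpha$. The vanishing discount argument of Schäl [15] (see also [6], Chapter 5) therefore carries Theorem 4.1 over to the average cost.

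**Corollary 7.1.** Suppose that the hypotheses of Theorem 4.1 hold for each term of a sequence $\alpha_n\uparrow1$, and that $\inf_xJ^*(x)<\infty$. Put $m_n=\inf_xV_{\alpha_n}^*(x)$ and $u_n=V_{\alpha_n}^*-m_n$. If $\sup_nu_n(x)<\infty$ for every $x$, then there is a decreasing stationary average optimal policy.

Proof. For nonnegative costs, $\limsup_{\alpha\uparrow1}(1-\alpha)V_\alpha(\pi,x)\le J(\pi,x)$. Hence, along a subsequence, $(1-\alpha_n)m_n\to\rho\le\inf_xJ^*(x)$. The decreasing optimal policies $f_n$ given by Theorem 4.1 satisfy

$$(1-\alpha_n)m_n+u_n(x)=c(x,f_n(x))+\alpha_n\int u_n(z)\,Q(\mathrm dz|x,f_n(x)). \tag{15}$$

For each $x$ the left side is bounded in $n$. By Assumption 2.1 a), $f_n(x)$ stays in a compact subset of $A(x)$. By Helly's selection theorem, a further subsequence of $\{f_n\}$ converges pointwise to a decreasing stationary policy $f$.

Along this subsequence put $u=\liminf_nu_n$ and $u^{(j)}=\min\{j,\inf_{n\ge j}u_n\}$. Taking lower limits in (15) and using Assumption 2.1 a) and b),

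$$\rho+u(x)\ge c(x,f(x))+\int u^{(j)}(z)\,Q(\mathrm dz|x,f(x)).$$

By monotone convergence, the same inequality holds with $u$ in place of $u^{(j)}$. Since $0\le u<\infty$, iterating it gives $J(f,x)\le\rho$ for all $x$. □

## 8. CONCLUSIONS

For the MCPs considered here, convexity of the model is needed only at the scales that occur in a decomposition of the additive noise into uniform laws. This extends the main theorems of [4] to discrete control sets and nonconvex control costs. For the classes of separable models in Theorems 4.2 and 4.3, under Assumption 4.1, the condition on the noise is necessary as well as sufficient.

The counterexamples in Section 6.2 use a cost $g$ on the post-decision state. Whether a larger range of controls is allowed when $g=0$ is left open.

## REFERENCES

[1] B. Ata, J. M. Harrison, and L. A. Shepp: Drift rate control of a Brownian processing system. Ann. Appl. Probab. *15* (2005), 1145–1160.

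[2] C. R. Dance and T. Silander: Optimal policies for observing time series and related restless bandit problems. J. Mach. Learn. Res. *20* (2019); arXiv:1703.10010.

[3] R. M. Flores-Hernández: Monotone optimal policies in discounted Markov decision processes with transition probabilities independent of the current state: existence and approximation. Kybernetika *49* (2013), 705–719.

[4] R. M. Flores-Hernández and R. Montes-de-Oca: Monotonicity of minimizers in optimization problems with applications to Markov control processes. Kybernetika *43* (2007), 347–368.

[5] G. Gallego and L. B. Toktay: All-or-nothing ordering under a capacity constraint. Oper. Res. *52* (2004), 1001–1002.

[6] O. Hernández-Lerma and J. B. Lasserre: Discrete-Time Markov Control Processes. Springer-Verlag, New York 1996.

[7] K. Hinderer and M. Stieglitz: Increasing and Lipschitz continuous minimizers in one-dimensional linear-convex systems without constraints: The continuous and the discrete case. Math. Methods Oper. Res. *44* (1996), 189–204.

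[8] V. Krishnamurthy: Interval dominance based structural results for Markov decision process. Automatica *153* (2023), 111024.

[9] B. Light: Stochastic comparative statics in Markov decision processes. Math. Oper. Res. *46* (2021), 797–810.

[10] J. Niño-Mora: A verification theorem for threshold-indexability of real-state discounted restless bandits. Math. Oper. Res. *45* (2020), 465–496.

[11] H. X. Phu: γ-subdifferential and γ-convexity of functions on the real line. Appl. Math. Optim. *27* (1993), 145–160.

[12] E. L. Porteus: On the optimality of generalized (s, S) policies. Management Sci. *17* (1971), 411–426.

[13] E. L. Porteus: The optimality of generalized (s, S) policies under uniform demand densities. Management Sci. *18* (1972), 644–646.

[14] H. Scarf: The optimality of (S, s) policies in the dynamic inventory problem. In: Mathematical Methods in the Social Sciences (K. J. Arrow, S. Karlin, and P. Suppes, eds.), Stanford University Press, Stanford 1960, pp. 196–202.

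[15] M. Schäl: Average optimality in dynamic programming with general state space. Math. Oper. Res. *18* (1993), 163–172.

[16] L. Schuchman: Dither signals and their effect on quantization noise. IEEE Trans. Commun. Technol. *12* (1964), 162–165.

[17] R. F. Serfozo: Monotone optimal policies for Markov decision processes. Math. Programming Stud. *6* (1976), 202–215.

[18] W. Sierpiński: Sur les fonctions convexes mesurables. Fund. Math. *1* (1920).

[19] D. M. Topkis: Minimizing a submodular function on a lattice. Oper. Res. *26* (1978), 305–321.

[20] A. F. Veinott, Jr.: The optimal inventory policy for batch ordering. Oper. Res. *13* (1965), 424–432.

[21] D. B. Wilson: Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP). In: Monte Carlo Methods (N. Madras, ed.), Fields Inst. Commun. *26*, Amer. Math. Soc., Providence 2000.
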